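# Tensor-train approximation within 1 + ε at ranks r(1 + ε^{−(d−2)/(d−1)})

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared error of the TT-SVD algorithm for a $d$-dimensional tensor is at most $d-1$ times the smallest one possible with TT-ranks $r_k$. A factor $1+\varepsilon$ is known to be attainable if the output ranks are about $r_k(1+1/\varepsilon)$. We prove that ranks $\lceil r_k(1+\varepsilon^{-(d-2)/(d-1)})\rceil$ suffice for every real tensor, every $d\ge3$ and every $0<\varepsilon<1$. In three dimensions this replaces $1/\varepsilon$ by $1/\sqrt\varepsilon$. The algorithm is deterministic. It solves one semidefinite program and then makes one weighted SVD sweep, at a cost polynomial in the number of entries and in the precision. Under the Small-Set Expansion Hypothesis and P ≠ NP, the exponent $(d-2)/(d-1)$ is optimal among polynomial-time algorithms for every fixed $d\ge 3$.

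**Key words.** TT-format, SVD, quasi-optimality, semidefinite programming, operator monotone functions

**AMS subject classifications.** 15A69, 65F55, 68Q17, 90C22

## 1. Introduction

A real $n_1\times\dots\times n_d$ tensor $\mathbf B$ is a *tensor train* (TT) if
$$B(i_1,\dots,i_d)=G_1(i_1)G_2(i_2)\cdots G_d(i_d),$$
with matrices $G_k(i_k)$ of size $r_{k-1}\times r_k$ and $r_0=r_d=1$. The smallest possible $r_k$, called the TT-ranks, are the ranks of the unfoldings $B_k=[B(i_1,\dots,i_k;i_{k+1},\dots,i_d)]$ [10, Theorem 2.1].

Fix a tensor $\mathbf A$ and positive integers $r_1,\dots,r_{d-1}$. Let $E$ be the Frobenius distance from $\mathbf A$ to the tensors with TT-ranks at most $r_k$. Oseledets [10, Theorem 2.2 and Corollary 2.4] proved that a sweep of truncated SVDs, the TT-SVD algorithm, produces such a tensor with
$$\|\mathbf A-\mathbf B\|_F^2\le(d-1)E^2. \tag{1.1}$$
Improving (1.1) is Problem 6.1 of the collection [1]. At unchanged ranks, Colbrook and Stepaniants [5] showed how to make the inequality strict when $E>0$.

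Factors close to one have been reached in polynomial time by allowing output ranks $R_k>r_k$. Take $r_k=r$ and $R_k=R$. Mahankali, Woodruff and Zhang [9] obtained the factor $1+\varepsilon$ with $R=\mathcal O(dr/\varepsilon)$, up to logarithms. The closest result to ours is due to Cedillo Vayson de Pradenne and Cotler [4, Corollary C.9]. Their sweep shrinks the retained singular values, as in Frequent Directions [8], and gives
$$\|\mathbf A-\mathbf B\|_F^2\le\frac{R+1}{R+1-r}\,E^2. \tag{1.2}$$
Thus $R+1\ge r(1+1/\varepsilon)$ is enough for any $d$. Two questions remain:

- Are ranks of order $r/\varepsilon$ needed in a given dimension $d$?
- If not, what is the correct power of $1/\varepsilon$?

We show that for $d\ge3$ and $0<\varepsilon<1$ one can compute $\mathbf B$ with
$$\|\mathbf A-\mathbf B\|_F^2\le(1+\varepsilon)E^2,\qquad R_k=\Big\lceil r_k\Big(1+\varepsilon^{-\frac{d-2}{d-1}}\Big)\Big\rceil \tag{1.3}$$
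(Corollary 3.5). For example, at $\varepsilon=0.01$ the bound (1.2) asks for rank $101r-1$. Estimate (1.3) asks for $11r$ if $d=3$ and for at most $23r$ if $d=4$. The price is a semidefinite program whose size is polynomial in that of the full array. Under the Small-Set Expansion Hypothesis, any smaller exponent is NP-hard to achieve (Theorem 4.3).

The exponent is suggested by randomized rounding of linear programs [11]. Suppose a component of the tensor has fractional weight $y$ and is kept with probability $\min(1,\lambda y)$ in each of the $d-1$ unfoldings. Its survival probability is at least $y-\varepsilon$ once $\lambda$ is of order $\varepsilon^{-(d-2)/(d-1)}$. For tensors the fractional weights are matrices that do not commute, and a different argument is needed. It is given in sections 2 and 3. Section 4 contains the lower bounds.

## 2. A convex lower bound and the weighted TT-SVD

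Throughout, $m=d-1\ge2$, multi-indices are ordered lexicographically, and $\preceq$ is the semidefinite order. Put $N_k=n_{k+1}\cdots n_d$. Consider symmetric $N_k\times N_k$ matrices $Y_k$ such that
$$0\preceq Y_k\preceq I_{n_{k+1}}\otimes Y_{k+1},\qquad \operatorname{tr}Y_k\le r_k,\qquad k=1,\dots,m, \tag{2.1}$$
where $Y_d=1$. These conditions imply $Y_k\preceq I$. Define the affine function
$$J(Y)=\operatorname{tr}\big(A_1(I-Y_1)A_1^\top\big).$$

LEMMA 2.1. *The minimum of $J$ subject to (2.1) is at most $E^2$.*

*Proof.* Let $\mathbf B$ have TT-ranks at most $r_k$, and let $Y_k$ be the orthogonal projector onto the row space of $B_k$. Each row of $B_k$ is a concatenation of $n_{k+1}$ rows of $B_{k+1}$, so (2.1) holds. Since $B_1(I-Y_1)=0$, we have $J(Y)=\|(A_1-B_1)(I-Y_1)\|_F^2\le\|\mathbf A-\mathbf B\|_F^2$. ∎

Call matrices $H_1,\dots,H_m$, together with $H_d=1$, *weights for the ranks* $R_k$ if for $k=1,\dots,m$
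$$H_k=W_k^{1/2}Q_kW_k^{1/2},\qquad W_k=I_{n_{k+1}}\otimes H_{k+1},\qquad 0\preceq Q_k\preceq I,\qquad \operatorname{tr}Q_k\le R_k. \tag{2.2}$$
Then $0\preceq H_k\preceq W_k\preceq I$.

The *weighted sweep* starts with $C_1=A_1$. At step $k$, the columns of $U_k$ are $R_k$ dominant orthonormal eigenvectors of $C_kW_kC_k^\top$, or all eigenvectors if there are fewer. The core $G_k$ is a reshaping of $U_k$. The matrix $C_{k+1}$ is obtained from $U_k^\top C_k$ by moving the index $i_{k+1}$ from the columns to the rows. The last core is $C_d$. If every $W_k$ is replaced by $I$, this is TT-SVD.

LEMMA 2.2. *For weights (2.2) with integer $R_k$, the weighted sweep returns $\mathbf B$ with TT-ranks at most $R_k$ and*
$$\|\mathbf A-\mathbf B\|_F^2\le\operatorname{tr}\big(A_1(I-H_1)A_1^\top\big).$$

*Proof.* The number
$$\operatorname{tr}(C_{k+1}H_{k+1}C_{k+1}^\top)=\operatorname{tr}(U_k^\top C_kW_kC_k^\top U_k)$$
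is the sum of the $R_k$ largest eigenvalues of $T=W_k^{1/2}C_k^\top C_kW_k^{1/2}\succeq0$, padded with zeros if necessary. In an eigenbasis of $T$, the diagonal entries of $Q_k$ lie in $[0,1]$ and add up to at most $R_k$. So this sum is at least $\operatorname{tr}(Q_kT)=\operatorname{tr}(C_kH_kC_k^\top)$. By induction,
$$\|C_d\|_F^2\ge\operatorname{tr}(A_1H_1A_1^\top).$$
All $U_k$ have orthonormal columns. Hence $\mathbf B$ is an orthogonal projection of $\mathbf A$, and $\|\mathbf A-\mathbf B\|_F^2=\|\mathbf A\|_F^2-\|C_d\|_F^2$. ∎

It remains to turn a solution of (2.1) into weights with $I-H_1\preceq(1+\varepsilon)(I-Y_1)$.

## 3. Construction of the weights

The weights are built from right to left, and each step uses the following lemma. For a symmetric matrix $M$, let $M_+$ be its positive part and $\nu(M)$ the number of its positive eigenvalues. Note that $M\preceq M'$ implies $\nu(M)\le\nu(M')$.

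LEMMA 3.1. *Let $W\succeq0$ and $M\preceq W$. One can compute $Q$ such that $0\preceq Q\preceq I$, $W^{1/2}QW^{1/2}\succeq M$ and*
$$\operatorname{tr}Q\le\int_0^1\nu(M-cW)\,dc.$$

*Proof.* Use block form with respect to $\operatorname{range}W\oplus\ker W$. Since $W-M\succeq0$, we have $M_{22}\preceq0$, and the range of $M_{21}$ lies in that of $M_{22}$. The Schur complement $S=M_{11}-M_{12}M_{22}^\dagger M_{21}$ therefore satisfies
$$v^\top Sv=\max_{z\in\ker W}(v+z)^\top M(v+z),\qquad v\in\operatorname{range}W,$$
with a maximizer $z(v)$ that is linear in $v$. It follows that $M\preceq\operatorname{diag}(S,0)\preceq W$. Put
$$Q=\operatorname{diag}\big((W_{11}^{-1/2}SW_{11}^{-1/2})_+,\,0\big).$$
Then $0\preceq Q\preceq I$ and $W^{1/2}QW^{1/2}\succeq\operatorname{diag}(S,0)\succeq M$.

For $c>0$, exactly $\nu(S-cW_{11})$ eigenvalues of $Q$ exceed $c$. The injective map $v\mapsto v+z(v)$ carries a subspace on which $S-cW_{11}$ is positive definite to one on which $M-cW$ is positive definite. Hence $\nu(S-cW_{11})\le\nu(M-cW)$, and integration over $c$ gives the bound on the trace. ∎

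Fix $0<\varepsilon<1$. For $y\in[0,1]$, $w\ge0$ and $a>0$, define
$$\xi(y)=\frac{y}{\varepsilon(1-y)},\qquad h_{w,a}(y)=\frac{\xi-w}{\xi+a}=\frac{y-\varepsilon w(1-y)}{y+\varepsilon a(1-y)},$$
with $\xi(1)=\infty$ and $h_{w,a}(1)=1$.

LEMMA 3.2. *If $0\preceq Y\preceq Y'\preceq I$, $0\preceq W\preceq I$ and $W\succeq h_{w,a}(Y')$, then $W\succeq h_{w,b}(Y)$ for every $b\ge a$.*

*Proof.* Inversion reverses the order of positive definite matrices. Hence an increasing linear-fractional function is operator monotone on any interval that does not contain its pole. In particular $W\succeq h_{w,a}(Y)$.

Let $\tau=(a+w)/(b+w)\in(0,1]$ and $\Phi(t)=\tau t/(1-(1-\tau)t)$. This function is operator monotone on $(-\infty,1]$, and $\Phi(t)\le t$ on $[0,1]$. Substitution shows that $\Phi\circ h_{w,a}=h_{w,b}$. Thus $W\succeq\Phi(W)\succeq h_{w,b}(Y)$. ∎

We choose the parameters as follows:
$$x=\varepsilon^{1/m},\qquad a_j=x^{-j},\qquad w_j=1-(1-x)x^{j-1},\qquad h_j=h_{w_j,a_j},\qquad j=1,\dots,m. \tag{3.1}$$

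LEMMA 3.3. *Let $1\le j<m$, $0<c\le1$ and $b=\max(a_j,ca_{j+1})$. Then*
$$h_{j+1}(y)\le c\,h_{w_j,b}(y)$$
*whenever $x\,\xi(y)\le c$. If $c=1$, the inequality holds on all of $[0,1]$.*

*Proof.* Write $a=a_j$, $w=w_j$, $u=1-w$ and $\Delta=w_{j+1}-w_j$. By (3.1),
$$\Delta=(1-x)u,\qquad 0<u\le1-x,\qquad x^{-1}-w=(1+a)u,\qquad a\ge1.$$
If $c=1$, then $b=a_{j+1}$, and the claim follows from $\Delta>0$.

In general we must show that
$$\varphi(\xi)=(\xi-w-\Delta)(\xi+b)-c(\xi-w)(\xi+a/x)$$
is nonpositive on $[0,c/x]$. The function $\varphi$ is convex, and $\varphi(0)\le0$ because $b\ge ca/x$. So it suffices to consider $\xi=c/x$. At this point $b=a\max(1,\xi)$ and $c(\xi+a/x)=\xi(x\xi+a)$.

If $1\le\xi\le1/x$, then
$$\frac{\varphi(\xi)}{\xi}=(\xi-w)(1-x\xi)-\Delta(1+a)\le(x^{-1}-w)(1-x)-\Delta(1+a)=0.$$

If $\xi\le1$, then
$$\frac{\varphi(\xi)}{\xi+a}=(\xi-w)\Big(1-\xi+(1-x)\frac{\xi^2}{\xi+a}\Big)-\Delta.$$
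This is negative for $\xi\le w$. For $w\le\xi\le1$ it is at most $u^2/4+(1-x)u/2-(1-x)u$, which is negative because $u\le1-x$. ∎

THEOREM 3.4. *Let $d\ge3$, $0<\varepsilon<1$ and $\lambda=1+\varepsilon^{-(d-2)/(d-1)}$, and let $R_k\ge\lambda r_k$ be integers. From any $Y$ satisfying (2.1) one can compute weights for the ranks $R_k$ such that the weighted sweep gives*
$$\|\mathbf A-\mathbf B\|_F^2\le(1+\varepsilon w_m)J(Y)\le(1+\varepsilon)J(Y).$$

*Proof.* We construct weights with
$$H_k\succeq h_{d-k}(Y_k),\qquad k=m,\dots,1. \tag{3.2}$$
A minimum of two numbers is at most any convex combination of them. Therefore, for $0\le y<1$,
$$\min(1,x\xi(y))\le y+(1-y)x\xi(y)=(1+x/\varepsilon)y=\lambda y. \tag{3.3}$$
The resulting bound also holds at $y=1$.

For $k=m$ we have $W_m=I$, and we take $H_m=Q_m=h_1(Y_m)_+$. Since $h_1\le\min(1,x\xi)$, we get $Q_m\preceq I$ and $\operatorname{tr}Q_m\le\lambda r_m$.

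Now let $k<m$, put $j=d-k-1$, and assume (3.2) for $k+1$. Then $W_k\succeq h_j(I\otimes Y_{k+1})$. By (2.1) and Lemma 3.2,
$$W_k\succeq h_{w_j,b}(Y_k)\quad\text{for all }b\ge a_j.$$
Let $M=h_{j+1}(Y_k)$. For $0<c\le1$ and $b$ as in Lemma 3.3,
$$M-cW_k\preceq\big(h_{j+1}-c\,h_{w_j,b}\big)(Y_k).$$
Taking $c=1$ gives $M\preceq W_k$. For general $c$, Lemma 3.3 shows that $\nu(M-cW_k)$ is at most the number of eigenvalues $y_i$ of $Y_k$ with $x\xi(y_i)>c$. Lemma 3.1 now provides $Q_k$ such that $H_k=W_k^{1/2}Q_kW_k^{1/2}\succeq M$ and, by (3.3),
$$\operatorname{tr}Q_k\le\sum_i\min(1,x\xi(y_i))\le\lambda\operatorname{tr}Y_k\le R_k.$$
This proves (3.2).

Finally, $\varepsilon a_m=1$, so $h_m$ is affine: $1-h_m(y)=(1+\varepsilon w_m)(1-y)$. Hence $I-H_1\preceq(1+\varepsilon w_m)(I-Y_1)$, and Lemma 2.2 applies. ∎

As is customary for TT-SVD, we count operations in exact arithmetic, with eigendecompositions available at polynomial cost.

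COROLLARY 3.5. *For every real tensor $\mathbf A$ with $d\ge3$ and every $0<\varepsilon<1$, Algorithm 1 computes a tensor $\mathbf B$ satisfying (1.3). If $E>0$, its cost is polynomial in $d$, in $N=n_1\cdots n_d$, and in*
$$\log\frac{\|\mathbf A\|_F}{\varepsilon(1-\varepsilon)E}.$$
*If $E=0$, its cost is that of TT-SVD.*

*Proof.* Let $e$ be the error of TT-SVD at the ranks $r_k$. By (1.1), $e^2/m\le E^2\le e^2$, which settles the case $E=0$. Otherwise put
$$\delta=\varepsilon(1-w_m)/2\ge\varepsilon^2(1-\varepsilon)/(2m).$$
The set (2.1) has diameter polynomial in $dN$. It contains a ball of inverse polynomial radius around the point $Y_k=kI/(dN)$. The ellipsoid method [2] therefore finds, at the stated cost, a feasible $Y$ with $J(Y)\le\min J+\delta e^2/m$. By Lemma 2.1, $J(Y)\le(1+\delta)E^2$. Since $(1+\varepsilon w_m)(1+\delta)\le1+\varepsilon$, Theorem 3.4 gives (1.3). ∎

---

**Algorithm 1.** Weighted TT-SVD.

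**Require:** Full tensor $\mathbf A$, reference ranks $r_k$, and $0<\varepsilon<1$.

**Ensure:** Cores of a tensor $\mathbf B$ satisfying (1.3).

1. Run TT-SVD at the ranks $r_k$. If its error $e$ is zero, return its output.
2. Minimize $J$ subject to (2.1), to absolute accuracy $\varepsilon(1-w_m)e^2/(2m)$.
3. Set $H_d:=1$. **For** $k=m$ down to $1$:
   - set $W_k:=I\otimes H_{k+1}$;
   - compute $Q_k$ by Lemma 3.1 with $W=W_k$ and $M=h_{d-k}(Y_k)$;
   - set $H_k:=W_k^{1/2}Q_kW_k^{1/2}$.
4. Run the weighted sweep at the ranks $R_k$ and return its cores.

---

*Remark.* The weights do not appear in the output, which is an ordinary tensor train. Running TT-SVD at the ranks $R_k$ as well, and keeping the better result, retains the estimates of [10] together with (1.3).

**3.1. A small increase of the ranks.** Theorem 3.4 has $\lambda>2$. With affine functions $h_j$, the same construction covers every $\lambda\ge1$ and connects to (1.1).

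THEOREM 3.6. *Let $\lambda\ge1$, and let $R_k\ge\lambda r_k$ be integers. Define*
$$t_1=0,\qquad f_j=1+t_j^2,\qquad t_{j+1}=\sqrt{\lambda f_j}-\sqrt{\lambda-1}.$$
*From any $Y$ satisfying (2.1) one can compute weights for the ranks $R_k$ such that $\|\mathbf A-\mathbf B\|_F^2\le f_mJ(Y)$. If $\lambda=1$, then $f_m=d-1$. If $\lambda>1$, then $f_m<\min\{d-1,\lambda/(\lambda-1)\}$.*

Here $\lambda/(\lambda-1)$ is the limit of the factor in (1.2) as $r\to\infty$ with $R/r\to\lambda$.

*Proof.* In this proof let $h_j(y)=1-f_j(1-y)$. The Cauchy–Schwarz inequality gives $t_{j+1}\ge t_j$, so $h_{j+1}\le h_j$ on $[0,1]$. The recurrence gives
$$\lambda y\,h_j(y)-h_{j+1}(y)=\big(\sqrt{\lambda f_j}\,y-t_{j+1}\big)^2\ge0.$$
For $0<c\le1$, the affine function $h_{j+1}-ch_j$ is thus nonpositive at $0$ and at $c/\lambda$, and hence between them.

Start with $H_m=Y_m$ and repeat the induction (3.2). Now $\nu(M-cW_k)$ is at most the number of eigenvalues of $Y_k$ above $c/\lambda$, so $\operatorname{tr}Q_k\le\lambda r_k$. Lemma 2.2 gives the error bound.

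For $\lambda=1$ the recurrence reads $f_{j+1}=f_j+1$. For $\lambda>1$, the map $t_j\mapsto t_{j+1}$ is strictly increasing and fixes $(\lambda-1)^{-1/2}$, so $f_j<\lambda/(\lambda-1)$. This implies $(\sqrt\lambda-1)\sqrt{f_j}<\sqrt{\lambda-1}$. Hence $t_{j+1}<\sqrt{f_j}$ and $f_{j+1}<f_j+1$. ∎

## 4. Sharpness of the exponent

Both lower bounds in this section use tensors made from Markov chains. Let $s_1,\dots,s_m$ be a Markov chain on a finite set $\Omega$ with transition probabilities $p(s,s')$. Define a tensor with $d=m+1$ indices by
$$A\big(s_1,(s_1,s_2),\dots,(s_{m-1},s_m),s_m\big)=\sqrt{\Pr(s_1,\dots,s_m)}, \tag{4.1}$$
and let all other entries be zero. Then $\|\mathbf A\|_F=1$.

LEMMA 4.1. *Let $\mathbf A$ be the tensor (4.1).*

(a) *For $S\subset\Omega$, some tensor with TT-ranks at most $|S|$ has squared distance $1-\Pr(s_1,\dots,s_m\in S)$ from $\mathbf A$.*

(b) *If $\mathbf B$ has TT-ranks at most $R$, there are functions $f_k:\Omega\to[0,1]$ with $\sum_sf_k(s)\le R$ such that*
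$$\|\mathbf A-\mathbf B\|_F^2\ge1-\mathbb E\prod_{k=1}^mf_k(s_k).$$

*Proof.* (a) Keep only the entries whose paths lie in $S$. By the Markov property, the $k$th unfolding is then a sum of rank-one matrices, one for each value $s_k\in S$.

(b) Let $\Pi_k$ be the orthogonal projector onto the column space of $B_k$. Then $\Pi_k=\Pi_k(\Pi_{k-1}\otimes I)$, where $\Pi_0=1$. Let $a_k(s)$ be the vector, indexed by the first $k$ modes, with entries $\sqrt{\Pr(s_1,\dots,s_k)}$ on the paths ending in $s_k=s$ and zeros elsewhere. For $k\ge2$,
$$a_k(s)=\sum_{s'}\sqrt{p(s',s)}\;a_{k-1}(s')\otimes e_{(s',s)}.$$

For fixed $k$, the vectors $b_k(s)=(\Pi_{k-1}\otimes I)a_k(s)$ are mutually orthogonal, because they involve different values of the $k$th index. Put $f_k(s)=\|\Pi_kb_k(s)\|^2/\|b_k(s)\|^2$, or zero if $b_k(s)=0$. Then $\sum_sf_k(s)\le\operatorname{tr}\Pi_k\le R$. Moreover, $\|\Pi_1a_1(s)\|^2=f_1(s)\Pr(s_1=s)$ and
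$$\|\Pi_ka_k(s)\|^2=f_k(s)\sum_{s'}p(s',s)\,\|\Pi_{k-1}a_{k-1}(s')\|^2.$$
The vectors $a_m(s)$ are the columns of $A_m$, so $\|\Pi_mA_m\|_F^2=\mathbb E\prod_kf_k(s_k)$. Finally, $\|\mathbf A-\mathbf B\|_F^2\ge1-\|\Pi_mA_m\|_F^2$. ∎

**4.1. A limit for the convex bound.** Let the $s_k$ be independent and uniform on $n\ge r$ points, and put $\varepsilon=r/(2n)$. Take $Y_k$ to be $r/n$ times the projector onto the row space of $A_k$. This satisfies (2.1) with $r_k=r$, and $J(Y)=1-2\varepsilon$.

By Lemma 4.1(b), the squared error at ranks $R$ is at least $1-(R/n)^m$. For this to be at most $(1+\varepsilon)J(Y)$ we need $(R/n)^m\ge\varepsilon$, that is,
$$R\ge\tfrac12\,r\,\varepsilon^{-(d-2)/(d-1)}.$$
For these values of $\varepsilon$, the number $\lambda$ in Theorem 3.4 is therefore within a factor of four of the best possible. No complexity assumption is involved.

**4.2. A limit for polynomial-time algorithms.** For a weighted undirected graph on a vertex set $V$, let $P$ be the random walk operator and $\mu$ its stationary distribution. Means, norms and scalar products of functions on $V$ are taken with respect to $\mu$. The expansion of $S\subset V$ is $1-\langle1_S,P1_S\rangle/\mu(S)$.

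The Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [12] is the following statement. For each $\eta>0$ there is $\delta>0$ such that it is NP-hard to distinguish regular graphs having a set of measure $\delta$ with expansion at most $\eta$ from those in which all such sets have expansion at least $1-\eta$. Gandhi and Kortsarz [6] used it for related problems of choosing vertices that touch few edges.

We need the following consequence, due to Raghavendra, Steurer and Tulsiani [13]. *Under SSEH there is $\beta>0$ such that, for every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases.*

- **(Y)** *$V$ splits into $q$ sets of measure $1/q$, each with expansion at most $1/2$.*
- **(N)** *Every $S\subset V$ satisfies $\langle1_S,P1_S\rangle\le\mu(S)^{1+\beta}+\gamma$.*

The main theorem of [13] gives expansion $\eta+o(\eta)$ in case (Y). In case (N) it bounds $\langle1_S,P1_S\rangle-\gamma$ by the Gaussian noise stability at measure $\mu(S)$ and correlation $1-\eta/2$. By hypercontractivity this stability is at most $\mu(S)^{2/(2-\eta/2)}$. Fixing a small $\eta$ yields the form above.

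The next lemma is a Cheeger-type estimate of the kind used in mixing-time bounds [7].

LEMMA 4.2. *Assume (N), and let $\sigma>0$ satisfy $\kappa:=\sqrt2\,(2\sigma)^{\beta/2}\le1/4$. If $f:V\to[0,1]$ has mean at most $\sigma\theta$, where $\theta>0$, then for all integers $t\ge0$*
$$\|(P^tf-\theta)_+\|^2\le(2\kappa)^t+4\sqrt\gamma.$$

*Proof.* Put $u_t=(P^tf-\theta)_+$. By Markov's inequality, its support has measure at most $\sigma$. By convexity, $u_{t+1}\le Pu_t$. With $g=\max(u_t,u_{t+1})$ we thus have $\|u_{t+1}\|^2\le\langle g,Pg\rangle$.

Let $(v,v')$ be one step of the stationary walk. Applying (N) to the sets $\{g^2>s\}$ and integrating over $s\in[0,1]$ gives
$$\mathbb E\min(g(v),g(v'))^2\le(2\sigma)^\beta\|g\|^2+\gamma.$$
Also $\mathbb E\max(g(v),g(v'))^2\le2\|g\|^2\le2$. By the Cauchy–Schwarz inequality,
$$\|u_{t+1}\|^2\le\kappa\|g\|^2+\sqrt{2\gamma}\le\kappa\big(\|u_t\|^2+\|u_{t+1}\|^2\big)+\sqrt{2\gamma}.$$
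Hence $\|u_{t+1}\|^2\le2\kappa\|u_t\|^2+2\sqrt\gamma$, and the claim follows by induction. ∎

THEOREM 4.3. *Assume SSEH, and fix $d\ge3$ and $\alpha>0$. For every sufficiently small fixed $\varepsilon>0$ the following task is NP-hard: given a full tensor $\mathbf A$ and a rank $r=r_1=\dots=r_{d-1}$, find $\mathbf B$ with $\|\mathbf A-\mathbf B\|_F^2\le(1+\varepsilon)E^2$ and TT-ranks at most*
$$R=r\,\varepsilon^{-\frac{d-2}{d-1}+\alpha}.$$

*Proof.* We may assume $\alpha<(d-2)/(d-1)$. Constants in $\mathcal O(\cdot)$ depend only on $d$, $\alpha$ and $\beta$. Put
$$t=\Big\lceil\frac{20}{\alpha\beta}\Big\rceil,\qquad q=\Big\lfloor\frac{2^{-t(m-1)}}{2\varepsilon}\Big\rfloor,\qquad\sigma=\varepsilon^{\alpha/2},\qquad\gamma=\varepsilon^{10}.$$
Take a graph satisfying (Y) or (N). We may assume $|V|\ge q$, since otherwise (Y) is impossible.

Let $\Omega$ contain $\lceil\mu(v)|V|\rceil$ copies of each vertex $v$, so that $|\Omega|\le2|V|$. Let $v_1,\dots,v_m$ be the stationary chain with transition operator $P^t$. Let $s_k$ be a uniformly random copy of $v_k$, chosen independently for each $k$. Then $(s_k)$ is a Markov chain, and $\Pr(s_k=s)\le1/|V|$ for all $s$. Let $\mathbf A$ be the tensor (4.1), which has polynomially many entries, and let $r=\lfloor2|V|/q\rfloor$.

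*Case (Y).* One of the $q$ sets, say $S$, has at most $r$ copies in $\Omega$. The Blakley–Roy inequality [3] states that $z^\top T^\ell z\ge(z^\top Tz)^\ell$ for a symmetric entrywise nonnegative matrix $T$ and a nonnegative unit vector $z$. Applied to the symmetrized walk matrix restricted to $S$, it gives
$$\Pr(v_1,\dots,v_m\in S)\ge q^{-1}2^{-t(m-1)}\ge2\varepsilon.$$
By Lemma 4.1(a), $(1+\varepsilon)E^2\le(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$.

*Case (N).* Let $\mathbf B$ have TT-ranks at most $R$. Average the functions of Lemma 4.1(b) over the copies of each vertex. This leaves the expected product unchanged and gives functions $f_k:V\to[0,1]$ with means at most $R/|V|=\mathcal O(\varepsilon^{1/m+\alpha})$. Put
$$\theta=\frac{R}{\sigma|V|}=\mathcal O(\varepsilon^{1/m+\alpha/2}).$$
For small $\varepsilon$ we have $\theta\le1$, and Lemma 4.2 gives $\|(P^tf_k-\theta)_+\|^2=\mathcal O(\varepsilon^5)$. Hence $(P^tf_k-\theta)_+$ has mean at most $\varepsilon^2$.

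Define $g_1=f_1$ and $g_k=f_k\,P^tg_{k-1}$. By reversibility, the mean of $g_m$ equals $\mathbb E\prod_kf_k(v_k)$. By induction, $g_k\le\theta^{k-1}f_k+z_k$, where
$$z_1=0,\qquad z_k=(P^tf_{k-1}-\theta)_++P^tz_{k-1}.$$
The mean of $g_m$ is therefore at most $\theta^m+m\varepsilon^2=o(\varepsilon)$. So $\|\mathbf A-\mathbf B\|_F^2>1-\varepsilon/2$ for small $\varepsilon$.

The error of the returned tensor thus distinguishes (Y) from (N). The gap persists if the entries of $\mathbf A$ are rounded to rational numbers with total Frobenius error at most $\varepsilon/100$, which takes polynomial time. ∎

## 5. Conclusion and future work

The factor $d-1$ of TT-SVD can be replaced by $1+\varepsilon$ when the ranks are multiplied by $1+\varepsilon^{-(d-2)/(d-1)}$. Conditionally on SSEH and P ≠ NP, this exponent cannot be lowered in any fixed dimension. The sweep itself changes only through the weights $W_k$, which carry information about the truncations still to come.

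The results are theoretical, and we report no numerical experiments. The program (2.1) is far more expensive than TT-SVD, and its size is exponential in $d$ even when $\mathbf A$ is given as a tensor train. It would be useful to have a rounding procedure with the guarantee (1.3) whose cost is polynomial in $d$ and in the size of the cores. We also leave open whether Theorem 4.3 holds without SSEH.
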